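# The price of separating covariate adjustment from correlation modeling in stepped-wedge designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to stepped-wedge trials first predicts each period's outcome from baseline covariates and then learns the residual correlation by quadratic inference functions. Its optimality theory excludes treatment–covariate interactions. We determine what this separation costs when they are present. We consider $J$ sequences and $J$ fully observed periods, a constant average effect, and a residual covariance that does not depend on sequence or covariates.

When effect modification is constant over time, the minimax ratio of the asymptotic variance to an attainable benchmark, the efficiency bound under Gaussian errors, is exactly $1+(J-2)^2/(J-1)$. The lower bound covers every allocation, every collection of basis matrices, and every convergent learner trained one period at a time. Pooled regression with equal allocation and a full basis attains it. With equal allocation and covariance condition number at most $\kappa$, the minimax ratio has order $\min(J,\kappa^{1/3})$. Given any nonzero time-constant modification, pooled regression reaches the benchmark if and only if the allocation is variance-optimal. When modification may change with exposure time, the minimax ratio is infinite for all $J\ge3$.

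**Keywords**: Effect modification, minimax efficiency, optimal design, quadratic inference function, staggered roll-out.

## 1 Introduction

A stepped-wedge trial randomizes the time at which each unit starts treatment and measures outcomes repeatedly (Hussey and Hughes, 2007). Its analysis can draw precision from baseline covariates and from the correlation between periods. It is convenient to handle these in turn, because the first task can then be given to a standard prediction algorithm.

Experience with two-arm trials suggests that this convenience is free. Omitting treatment–covariate interactions can lose precision (Freedman, 2008), but not under equal allocation (Yang and Tsiatis, 2001). Under unequal allocation, a suitably weighted prediction common to both arms restores efficiency (Rubin and van der Laan, 2008; Lin, 2013). With more arms, interacted adjustment is known to dominate (Ye et al., 2023). For staggered designs, Chen and Li (2025) studied linear adjustment with and without interactions, and Roth and Sant'Anna (2023) and Xia et al. (2025) studied efficient estimation.

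The closest work is Lyu and Wang (2026). They subtract a cross-fitted prediction, common to all sequences, and combine the residuals by quadratic inference functions (QIF; Qu et al., 2000). Without interactions, they prove that the regression pooled over sequences is the best prediction. Their revised version shows that this holds for every choice of bases, which justifies the two-step procedure. To our knowledge, no earlier work quantifies the loss of this procedure under effect modification, or decides whether a better learner or allocation can remove it.

In this article, we answer both questions in the setting of Section 3. For time-constant modification, Theorem 1 gives the exact minimax loss over learners, bases and allocations. It equals one for two sequences and grows linearly in $J$. The method of Lyu and Wang, with equal allocation and a full basis, is minimax. Theorem 2 gives the order of the loss under a bounded condition number. Theorem 3 identifies the stepped-wedge counterpart of the two-arm equal-allocation rule: pooling is free exactly at optimal designs. Theorem 4 shows that no finite guarantee survives time-varying modification.

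Section 2 describes two trials, and Sections 3 and 4 set out the model and estimators. Section 5 states the results, Section 6 evaluates them, and Section 7 discusses their limits. All proofs are in the Supplementary Material.

## 2 Motivating examples

Both examples are taken from Lyu and Wang (2026). We use them only to indicate realistic numbers of sequences.

### 2.1 A nursing home trial

Twenty-three Swiss nursing homes were assigned to three start times for a dementia care intervention. A home's baseline quality-of-life score may predict both its later scores and its room for improvement. Three is the smallest number of sequences for which a loss cannot be avoided.

### 2.2 A police training program

A Chicago program trained 5,537 officers at 47 distinct times, according to the revised version. Training can remove few complaints from an officer who rarely receives any, so baseline complaints are a plausible effect modifier. With this many sequences, the growth of the loss in $J$ matters.

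## 3 Definition and assumptions

Each of $I$ units has baseline covariates $X$, a start time $Z\in\{1,\dots,J\}$ with $J\ge2$, and a fully observed outcome vector $Y\in\mathbb R^J$. For a cluster, $Y$ holds the period means. Put
$$D_z=(1\{z\le j\})_{j=1}^J,\qquad \mu=E D_Z,\qquad d_z=D_z-\mu .$$
Let $m_z(X)=E(Y\mid Z=z,X)$. The *pooled regression* is $g(X)=E(Y\mid X)$.

**Assumption 1. (Sampling and randomization)** Units are independent and identically distributed, and $Y$ has finite fourth moments. The start time is independent of the covariates and potential outcomes, with known probabilities $\pi_z>0$. Treatment is not anticipated.

**Assumption 2. (Constant average effect and common covariance)** We have $E m_z(X)=E g(X)+d_z\Delta$ for a scalar $\Delta$. Also $\mathrm{Var}(Y\mid Z,X)=\Sigma$ for a fixed positive definite matrix $\Sigma$.

**Assumption 3. (Time-constant effect modification)** We have $m_z(X)=g(X)+d_z\tau(X)$ for a scalar function $\tau$.

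The estimand is $\Delta$. Under Assumption 3, $\Delta=E\tau(X)$, and we write $v=\mathrm{Var}\,\tau(X)$. The partially linear model of Lyu and Wang is the case $v=0$.

We write $\|x\|$ for the Euclidean norm and $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$. The *leverage* of sequence $z$ and its mean are
$$\ell_z=\|d_z\|_\Sigma^2,\qquad \bar\ell=E\ell_Z .$$
When $v=0$, generalized least squares has asymptotic variance $1/\bar\ell$. All asymptotic variances refer to $\sqrt I(\widehat\Delta-\Delta)$ as $I\to\infty$, with $J$ and the law fixed.

## 4 Estimators

### 4.1 A common prediction followed by QIF

Let $\widehat f(X)\in\mathbb R^J$ be a prediction, cross-fitted over a fixed number of folds, with mean-square limit $f$. Each $J\times J$ basis matrix $Q$ gives the estimating function
$$d_Z^\top Q\{Y-\widehat f(X)-d_Z\beta\}.\tag{1}$$
QIF removes redundant functions and weights the rest by their inverse estimated covariance. Define
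$$\mathcal A=\{(a_z)_{z=1}^J:\ a_z\in\mathbb R^J,\ Ea_Z=0,\ Ea_Z^\top d_Z=1\},$$
$$V(a,f)=E\big[a_Z^\top\{Y-f(X)-d_Z\Delta\}\big]^2,\qquad V(f)=\min_{a\in\mathcal A}V(a,f).$$
Every collection of bases gives asymptotic variance at least $V(f)$. A *full basis*, one spanning all $J\times J$ matrices, attains it (Supplementary Material A).

A *periodwise rule* $F$ is any map from the $J$ laws of $(X,Z,Y_j)$, $j=1,\dots,J$, to a square-integrable prediction $f$. We write $F(P)$ for its output at the data law $P$. The limit of any convergent learner trained one period at a time is of this form. The learner may use any loss and may use the treatment labels. A rule may also combine all the true regressions $m_1,\dots,m_J$. It lacks only the residual dependence between periods. Pooled regression, $F(P)=g$, is one example.

### 4.2 An attainable benchmark

With cross-fitted, sequence-specific predictions $\widehat m_z$, the standard augmentation of Robins et al. (1994) replaces (1) by
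$$d_Z^\top Q\{Y-\widehat m_Z(X)\}+\sum_z\pi_z d_z^\top Q\{\widehat m_z(X)-d_z\beta\}.\tag{2}$$

**Proposition 1.** *Under Assumptions 1–2, suppose each $\widehat m_z$ converges to $m_z$ in mean square. Then QIF based on (2) and a full basis is asymptotically normal with variance*
$$V^\circ=\min_{a\in\mathcal A}\Big[Ea_Z^\top\Sigma a_Z+\mathrm{Var}\Big\{\sum_z\pi_za_z^\top m_z(X)\Big\}\Big].$$
*If Assumption 3 also holds, then $V^\circ=v+1/\bar\ell$, and this is the semiparametric efficiency bound when the errors are Gaussian.*

We measure the price of separation by the ratio $V(f)/V^\circ$.

## 5 Asymptotic results

Let $\mathcal P(\pi)$ be the set of laws with allocation $\pi$ that satisfy Assumptions 1–3.

**Theorem 1.** *For every allocation $\pi$ and every periodwise rule $F$,*
$$\sup_{P\in\mathcal P(\pi)}\frac{V\{F(P)\}}{V^\circ}\ \ge\ 1+\frac{(J-2)^2}{\big\{\sum_z\sqrt{\pi_z(1-\pi_z)}\big\}^2}.\tag{3}$$
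*For pooled regression, with $p=\min_z\pi_z$,*
$$\sup_{P\in\mathcal P(\pi)}\frac{V(g)}{V^\circ}=1+\frac{(1-2p)^2}{p(1-p)}.\tag{4}$$
*Consequently,*
$$\inf_\pi\,\inf_F\,\sup_{P\in\mathcal P(\pi)}\frac{V\{F(P)\}}{V^\circ}=1+\frac{(J-2)^2}{J-1}.$$
*Pooled regression with equal allocation attains this value. For $J\ge3$, no other allocation does.*

The lower bound has a simple source. If periods $z-1$ and $z$ are strongly correlated, their difference carries most of the information. The trial then behaves like a two-arm comparison of sequence $z$ with the rest, and that comparison has its own ideal prediction. For $J\ge3$, the $J$ ideal predictions are incompatible, and a periodwise learner cannot tell which one is needed.

These correlation matrices are nearly singular. The next result shows how much of the loss remains when they are not. Let $\mathcal P_\kappa$ be the set of laws with equal allocation that satisfy Assumptions 1–3 and $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$.

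**Theorem 2.** *There is a universal constant $c_0>0$ such that, for all $J\ge2$ and $\kappa\ge1$,*
$$c_0\min(J,\kappa^{1/3})\le\inf_F\sup_{P\in\mathcal P_\kappa}\frac{V\{F(P)\}}{V^\circ}\le\sup_{P\in\mathcal P_\kappa}\frac{V(g)}{V^\circ}\le\min(J,7\kappa^{1/3}).$$

We now fix $\Sigma$. The classical design problem chooses $\pi$ to maximize $\bar\ell=\bar\ell(\pi)$ (Lawrie et al., 2015; Girling and Hemming, 2016). Define the *design efficiency* as $\eta=\bar\ell(\pi)/\max_{\pi'}\bar\ell(\pi')$, where $\pi'$ ranges over all probability vectors on the same sequences. This quantity does not involve the effect modifier.

**Theorem 3.** *Under Assumptions 1–3 with $v>0$, the following are equivalent:*

*(a) $V(g)=V^\circ$;*

*(b) all sequences have the same leverage;*

*(c) $\eta=1$.*

*In general,*
$$\frac{V(g)}{V^\circ}\le\frac{E\ell_Z^2}{\bar\ell^{\,2}}\le\frac4\eta-3.\tag{5}$$
*For every $J\ge2$ and $\eta_0\in(0,1]$, there are laws along which $\eta\to\eta_0$ and $V(g)/V^\circ\to4/\eta_0-3$.*

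An allocation that is optimal for a trial without effect modification therefore also protects the analysis against omitted time-constant interactions. With two sequences, $\eta=4\pi_1\pi_2$, and we recover the equal-allocation rule.

The proofs of the equivalence and of (5) apply to any set of at least two sequences, including one that is never treated. The upper bounds in (5) need only bases whose span contains $\Sigma^{-1}$. For two familiar correlation structures, they are small.

**Corollary 1.** *Under Assumptions 1–3 and equal allocation, let $\Sigma$ be exchangeable or AR(1) with correlation $\rho\in[0,1)$. Then $V(g)/V^\circ\le6/5$. In the exchangeable case,*
$$\frac{V(g)}{V^\circ}\le1+\frac45\cdot\frac{J^2-4}{J^2-1}\left\{\frac{1-\rho}{2+(J-2)\rho}\right\}^2.\tag{6}$$

Finally, we drop Assumption 3 while keeping the average effect constant.

**Theorem 4.** *Fix $J\ge3$ and any allocation, and consider laws satisfying Assumptions 1–2.*

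*(i) For every periodwise rule, $V\{F(P)\}/V^\circ$ is unbounded. This holds even with a single modifier whose influence is linear in exposure time.*

*(ii) The ratio $V(g)/V(0)$ is unbounded, even when $\Sigma$ is a multiple of the identity.*

Part (ii) says that the exact pooled regression, followed by the best possible QIF, can be arbitrarily less precise than QIF without adjustment.

**Remark 1.** Under Assumption 3, a common prediction does attain $V^\circ$ if it may depend on $\Sigma$. Take $f=g+h(\tau-\Delta)$, where $h$ solves $d_z^\top\Sigma^{-1}h=\ell_z-\bar\ell$ for all $z$ (Supplementary Material A). The loss in Theorem 1 is thus caused by choosing the common prediction before examining the correlation.

## 6 Numerical illustration

Table 1 evaluates the formulas. The first and last rows match the numbers of start times in Section 2, but they are not estimates for those trials.

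**Table 1.** The ratio $V(g)/V^\circ$ under Assumptions 1–3 and equal allocation.

| $J$ | Exact worst case | Bound (6), $\rho=0$ | Bound (6), $\rho=0.3$ |
|---|---|---|---|
| 3 | 1.50 | 1.125 | 1.046 |
| 5 | 3.25 | 1.175 | 1.041 |
| 20 | 18.05 | 1.198 | 1.007 |
| 47 | 45.02 | 1.200 | 1.002 |

Exchangeable correlation leaves little room for improvement, however strong the modification. Large losses require the leverage to be concentrated on a few sequences.

## 7 Discussion

Under time-constant modification and equal allocation, no periodwise learner improves on the worst case of pooled regression. The augmented function (2) improves on it by a factor approaching $1+(J-2)^2/(J-1)$, and no regular estimator can do more at Gaussian laws. This requires only one additional fitted function, since one can take $\widehat m_z=\widehat g+d_z\widehat\tau$. The leverage ratio in (5) bounds the possible gain and can be computed at the planning stage.

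Our comparisons are asymptotic in the number of units. They omit the finite-sample costs of estimating $\tau$ and of using many bases, which may dominate in small trials. The upper bounds use complete outcomes and a common residual covariance. We have not optimized the constants in Theorem 2, and we do not treat duration-specific or period-specific estimands.

# Supplementary Material

Throughout, $\varepsilon=Y-m_Z(X)$, $\mathbf I$ is the identity matrix, $\mathbf 1$ is the vector of ones, and $e_j$ is the $j$th coordinate vector.

## A Estimating equations and variance formulas

**Limit distributions.** Functions (1) and (2) have mean zero at $\beta=\Delta$ for any fixed predictions. Replacing fitted predictions by their limits changes them by a term with mean zero given $X$ and the training folds. The second moment of this term tends to zero, so its sample average is $o_p(I^{-1/2})$. This is the cross-fitting argument of Chernozhukov et al. (2018), as used by Lyu and Wang (2026).

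Both functions are linear in $\beta$, with expected slope $-Ed_Z^\top Qd_Z$. Keep a subset of bases for which the maps $z\mapsto Q^\top d_z$ are linearly independent and have the same span. The covariance matrix $C$ of the stacked functions is then nonsingular, because $\Sigma$ is. With $G\ne0$ the stacked slope, the optimally weighted estimator is asymptotically normal (Hansen, 1982) with variance
$$(G^\top C^{-1}G)^{-1}=\min\{\gamma^\top C\gamma:\gamma^\top G=-1\}.$$
For (1), this is the minimum of $V(a,f)$ over those $a\in\mathcal A$ of the form $a_z=Q^\top d_z$, with $Q$ in the span of the bases.

The vectors $D_z$ are linearly independent. Hence, up to scale, the only linear relation among the $d_z$ is $\sum_z\pi_zd_z=0$. A full basis therefore generates all of $\mathcal A$.

**Proof of Proposition 1.** For (2), the combination indexed by $a$ is
$$a_Z^\top\varepsilon+\sum_z\pi_za_z^\top m_z(X)-\Delta .$$
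Its variance gives the formula for $V^\circ$. Under Assumption 3, the sum equals $\tau(X)$ for every $a\in\mathcal A$. By the Cauchy–Schwarz inequality,
$$Ea_Z^\top\Sigma a_Z\ge1/\bar\ell,\quad\text{with equality only at } a^*_z=\Sigma^{-1}d_z/\bar\ell.\tag{7}$$
Thus $V^\circ=v+1/\bar\ell$.

For Gaussian errors, consider the submodel that replaces $\tau$ by $\tau+t/\bar\ell$ and tilts the law of $X$ in proportion to $1+\tanh\{t(\tau-\Delta)\}$. Its score at $t=0$ is $a_Z^{*\top}\varepsilon+\tau(X)-\Delta$, which is the influence function just obtained. An influence function that is also a score is efficient. ∎

**Lemma 1.** *Under Assumptions 1–3, write $f-g=h(\tau-\Delta)+f_\perp$, where $h\in\mathbb R^J$ and $E\{f_\perp(\tau-\Delta)\}=0$. For $a\in\mathcal A$,*
$$V(a,f)=Ea_Z^\top\Sigma a_Z+vE\{a_Z^\top(d_Z-h)\}^2+E(a_Z^\top f_\perp)^2\ \ge\ V^\circ.\tag{8}$$

*Proof.* We have $Y-f-d_Z\Delta=\varepsilon+(d_Z-h)(\tau-\Delta)-f_\perp$. The cross terms vanish because $E(\varepsilon\mid Z,X)=0$ and $Z$ is independent of $X$. The inequality follows from (7), Jensen's inequality and $Ea_Z^\top(d_Z-h)=1$. ∎

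To verify Remark 1, note that the map $h\mapsto(d_z^\top\Sigma^{-1}h)_z$ has rank $J-1$. Its range is therefore the set of all vectors with $\pi$-mean zero, so the required $h$ exists. It gives $a_z^{*\top}(d_z-h)=1$ for all $z$, and hence equality in (8).

Taking $f=g$ and $a=a^*$ in (8) gives
$$V(g)\le\frac1{\bar\ell}+v\,\frac{E\ell_Z^2}{\bar\ell^{\,2}}\le V^\circ\,\frac{E\ell_Z^2}{\bar\ell^{\,2}}.\tag{9}$$

The next lemma gives lower bounds that hold for all bases at once.

**Lemma 2.** *Let $a\in\mathcal A$, $v>0$, $y_z\in\mathbb R^J$, and $W=Ea_Z^\top\Sigma a_Z+vE(a_Z^\top y_Z)^2$. For any $c\in\mathbb R^J$ and scalars $\lambda_z$, put $r_z=d_z-c-\lambda_zy_z$. Then*
$$1/W\le E\|r_Z\|_\Sigma^2+E\lambda_Z^2/v.$$

*Proof.* Since $Ea_Z=0$, we have $1=Ea_Z^\top r_Z+E(\lambda_Z\,a_Z^\top y_Z)$. Apply the Cauchy–Schwarz inequality. ∎

## B Proofs

The lower bounds in Theorems 1–3 use the potential outcomes
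$$Y(z)=\sqrt v\,X D_z+\varepsilon,\qquad X\sim N(0,1),\quad\varepsilon\sim N(0,\Sigma),\tag{10}$$
where $X$, $Z$ and $\varepsilon$ are independent and $\Sigma$ has unit diagonal. These laws satisfy Assumptions 1–3. The law of each $(X,Z,Y_j)$ is free of $\Sigma$. Hence, for a periodwise rule, the vector $h$ in Lemma 1 may depend on $v$ but not on $\Sigma$.

### B.1 Proof for Theorem 1

Let $v\to0$ along a sequence on which either $h$ converges or $\|h\|\to\infty$. We treat these two cases and then prove the upper bound.

For $u=e_j\pm e_k$ with $j\ne k$, let $\Sigma_u$ equal the identity except that its $(j,k)$ and $(k,j)$ entries are $\mp(1-v^2)$. Then $u$ is an eigenvector with eigenvalue $v^2$, and the other eigenvalues are at least one. Therefore
$$\frac{(u^\top x)^2}{2v^2}\le\|x\|_{\Sigma_u}^2\le\frac{(u^\top x)^2}{2v^2}+\|x\|^2.\tag{11}$$
The $d_z$ span $\{x:x_J=0\}$, so $E(u^\top d_Z)^2>0$. It follows that $V^\circ=v+O(v^2)$.

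**Part I (Divergent predictions)**

Suppose $\|h\|\to\infty$. Let $j$ maximize $|h_j|$, take any $k\ne j$, and choose the sign in $u$ so that $|u^\top h|\ge\|h\|/\sqrt J$. Pass to a subsequence on which $u$ is fixed, and take $\Sigma=\Sigma_u$.

Apply Lemma 2 with
$$y_z=d_z-h,\qquad c=0,\qquad\lambda_z=\frac{u^\top d_z}{u^\top(d_z-h)}=O(\|h\|^{-1}).$$
Then $r_z$ is bounded and $u^\top r_z=0$. By (8) and (11), $v/V(f)\le O(v)+O(\|h\|^{-2})$. Hence $V(f)/V^\circ\to\infty$.

**Part II (Convergent predictions)**

Suppose $h\to h_0$. Fix $z$, and take $u=e_z-e_{z-1}$, with the convention $e_0=e_J$. Let $\Sigma=\Sigma_u$ and $s_z=u^\top h_0$. Direct calculation gives
$$u^\top d_Z=1\{Z=z\}-\pi_z.$$

We bound $\liminf V(f)/v$ from below, so we may work along a subsequence on which this ratio is bounded. Let $a$ attain $V(f)$, and write $a_Z=\alpha_Zu+a_Z^\perp$ with $a_Z^\perp$ orthogonal to $u$. Then
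$$E\|a_Z^\perp\|^2\le Ea_Z^\top\Sigma a_Z=O(v).$$
The constraints defining $\mathcal A$ give $E\alpha_Z=0$ and $E(\alpha_Z\,u^\top d_Z)\to1$. Thus
$$\alpha_z\to1/\pi_z,\qquad E(\alpha_Z\mid Z\ne z)\to-1/(1-\pi_z).$$
Apply Jensen's inequality to the middle term of (8), conditionally on $1\{Z=z\}$. This yields
$$\liminf\frac{V(f)}{V^\circ}\ge\frac{(1-\pi_z-s_z)^2}{\pi_z}+\frac{(\pi_z+s_z)^2}{1-\pi_z}=1+\frac{(1-2\pi_z-s_z)^2}{\pi_z(1-\pi_z)}.\tag{12}$$

The $J$ vectors $e_z-e_{z-1}$ sum to zero. Hence $\sum_z(1-2\pi_z-s_z)=J-2$, and some $z$ satisfies
$$\frac{1-2\pi_z-s_z}{\sqrt{\pi_z(1-\pi_z)}}\ge\frac{J-2}{\sum_{z'}\sqrt{\pi_{z'}(1-\pi_{z'})}}.$$
This proves (3). For pooled regression, $h=0$, and (12) at the least likely sequence gives the lower bound in (4).

**Part III (Upper bound)**

Let $K=1/\{p(1-p)\}-3$, which is the right side of (4). We claim that every mean-zero function $\delta$ of $Z$ satisfies
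$$E\delta^4\le K(E\delta^2)^2.\tag{13}$$
For equal probabilities this is the bound of Dalén (1987).

To prove the claim, maximize $E\delta^4$ over the compact set $\{E\delta=0,\ E\delta^2=1\}$. At a maximizer, Lagrange's condition gives $\delta^3=A\delta+B$ for constants $A$ and $B$. So $\delta$ takes two or three values, and $E\delta^4=A$.

- With two values, of probabilities $q$ and $1-q$, we have $q\in[p,1-p]$ and $E\delta^4=1/\{q(1-q)\}-3\le K$.
- With three values $x_1,x_2,x_3$, these are the roots of $x^3-Ax-B$. They sum to zero, so $A=\sum_i x_i^2/2\le1/(2p)$. Here $p\le1/3$, and the inequality $1/(2p)\le K$ reduces to $(1-2p)(1-3p)\ge0$.

This proves (13). Now write $\ell_Z=\sum_i\delta_i^2$, where the $\delta_i$ are the coordinates of $\Sigma^{-1/2}d_Z$. By Minkowski's inequality and (13),
$$(E\ell_Z^2)^{1/2}\le\sum_i(E\delta_i^4)^{1/2}\le\sqrt K\,\bar\ell.$$
Together with (9), this completes (4).

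Finally, the Cauchy–Schwarz inequality gives $\{\sum_z\sqrt{\pi_z(1-\pi_z)}\}^2\le J-1$, with equality only under equal allocation. At that allocation, the right sides of (3) and (4) both equal $1+(J-2)^2/(J-1)$. ∎

### B.2 Proof for Theorem 2

Here $\mu_j=j/J$ and $\|d_z\|^2\le J$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Part I (Upper bound)**

Theorem 1 gives the bound $J$. For the other bound, rescale the outcome so that $\mathbf I\preceq\Sigma^{-1}\preceq\kappa\mathbf I$, and put $x=\bar\ell/J$. We compare two choices of $a$.

Let $H=\mathbf I-\mathbf 1\mathbf 1^\top/J$. The entries of $d_z$ are $J$ consecutive multiples of $1/J$, in some order. Hence, for every $z$,
$$\|Hd_z\|^2=\frac{J^2-1}{12J}=:\omega\ge\frac J{16}.\tag{14}$$
The choice $a_z=Hd_z/\omega$ lies in $\mathcal A$ and has $a_z^\top d_z=1$ for all $z$. By (8), $V(g)\le16/J+v$, so
$$V(g)/V^\circ\le\max(1,16x).$$

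Next let $M=\max_z\ell_z$. We have $|\sqrt{\ell_z}-\sqrt{\ell_{z'}}|\le\|D_z-D_{z'}\|_\Sigma\le\sqrt{\kappa|z-z'|}$. So at least $\min\{J,M/(4\kappa)\}$ sequences have leverage at least $M/4$, and
$$\bar\ell\ge\frac M4\min\Big(1,\frac M{4\kappa J}\Big).$$
By (9),
$$V(g)/V^\circ\le M/\bar\ell\le\max\big(4,\,4\sqrt{\kappa/x}\big).$$
Since $\min(16x,4\sqrt{\kappa/x})\le(256\kappa)^{1/3}$, the two bounds together give $7\kappa^{1/3}$.

**Part II (Lower bound for small $h$)**

Let $k=\lfloor\min(J,\kappa^{1/3})\rfloor$. By Lemma 1 the ratio is at least one, so we may assume $k\ge4096$. Use (10) with $v=1/(kJ)$; the rule then determines $h$. It suffices to find a correlation matrix with condition number at most $k^3$ such that
$$\bar\ell\gtrsim kJ\quad\text{and}\quad1/V(f)\lesssim J.\tag{15}$$
Indeed, (15) gives $V^\circ\lesssim1/(kJ)$ and hence $V(f)/V^\circ\gtrsim k$.

Suppose first that $\|h\|^2\le kJ$. Form $k$ consecutive blocks of periods, each of length $b=\lfloor J/k\rfloor\ge J/(2k)$. Let $A_i(x)$ be the average of a vector $x$ over block $i$. Then $\sum_iA_i(h)^2\le\|h\|^2/b\le2k^2$.

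If every increment $A_{i+1}(h)-A_i(h)$ exceeded $6/\sqrt k$, this sum would be at least $(36/k)\cdot k(k^2-1)/12>2k^2$. So some $T=A_{i+1}-A_i$ has $T(h)\le6/\sqrt k$. Since $T(\mu)=b/J\le1/k$,
$$s:=T(\mu+h)\le7/\sqrt k.$$

Let $u$ be the unit vector with $u^\top x=\sqrt{b/2}\,T(x)$. On the coordinates of these two blocks, set
$$\Sigma=\gamma\{\mathbf I-(1-k^{-3})uu^\top\},$$
where $\gamma\in[1,2]$ makes the diagonal one. Complete $\Sigma$ by an identity block. Its condition number is $k^3$, and
$$\tfrac18Jk^2\,T(x)^2\le\|x\|_\Sigma^2\le\|x\|^2+\tfrac12Jk^2\,T(x)^2.\tag{16}$$

The function $t_z=T(D_z)$ rises from zero to one in steps of $1/b$ and then falls back. Thus $P(t_Z>0)\le2/k$ and $P(t_Z\ge1/2)\ge1/(2k)$. It follows that $\mathrm{Var}(t_Z)\gtrsim1/k$, and (16) gives $\bar\ell\gtrsim kJ$.

Apply Lemma 2 with
$$y_z=d_z-h,\qquad c=-\mu,\qquad\lambda_z=\begin{cases}t_z/(t_z-s),&t_z>14/\sqrt k,\\0,&\text{otherwise.}\end{cases}$$
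Then $0\le\lambda_z\le2$ and $E\lambda_Z^2\le8/k$. Also $r_z=D_z-\lambda_z(d_z-h)$ satisfies $T(r_z)=t_z1\{t_z\le14/\sqrt k\}$. Therefore
$$E\lambda_Z^2/v\le8J,\qquad E\,T(r_Z)^2\le392/k^2,\qquad E\|r_Z\|^2\lesssim J+(J+\|h\|^2)/k\lesssim J.$$
With (8) and (16), these give $1/V(f)\lesssim J$.

**Part III (Lower bound for large $h$)**

Suppose now that $\|h\|^2>kJ$. Choose a unit vector
$$w=\frac h{16\|h\|}+\frac{\xi\mathbf 1}{\sqrt J},\qquad\xi\,\mathbf 1^\top h\ge0,\quad\frac{15}{16}\le|\xi|\le1.$$
Such a $\xi$ exists by continuity. Since $J\ge4096$, every $|w_j|\le1/8$.

Put $\Gamma=\mathbf I-(1-1/k)ww^\top$, $\Lambda=\mathrm{diag}(\Gamma)^{1/2}$ and $\Sigma=\Lambda^{-1}\Gamma\Lambda^{-1}$. The diagonal entries of $\Lambda$ lie in $[63/64,1]$. So $\Sigma$ is a correlation matrix with condition number at most $2k$. With $u=\Lambda w$,
$$\|x\|_\Sigma^2=\|\Lambda x\|^2+(k-1)(u^\top x)^2.$$

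We have $\|u\|\le1$ and $\|u-w\|\le1/64$. Hence $u^\top h\ge\|h\|/32$ and $\|u-\xi\mathbf 1/\sqrt J\|\le5/64$. As $\mathbf 1^\top d_Z$ has variance $(J^2-1)/12$,
$$\{E(u^\top d_Z)^2\}^{1/2}\ge\tfrac{15}{16}\sqrt\omega-\tfrac5{64}\sqrt J\ge\sqrt J/6.$$
Thus $\bar\ell\gtrsim kJ$.

Apply Lemma 2 with $y_z=d_z-h$, $c=0$ and $\lambda_z=u^\top d_z/\{u^\top(d_z-h)\}$. Since $|u^\top d_z|\le\sqrt J\le\|h\|/64$, we have $|\lambda_z|\le64\sqrt J/\|h\|$. Consequently $u^\top r_z=0$, $\|r_z\|^2\lesssim J$ and $E\lambda_Z^2/v\lesssim J$. This proves (15) in the remaining case. ∎

### B.3 Proof for Theorem 3

**Part I (Equivalence)**

By (8),
$$V(a,g)-V^\circ=(Ea_Z^\top\Sigma a_Z-1/\bar\ell)+v\,\mathrm{Var}(a_Z^\top d_Z).$$
Both terms are nonnegative. The first vanishes only at $a^*$, and $a_z^{*\top}d_z=\ell_z/\bar\ell$. So (a) and (b) are equivalent.

The equivalence of (b) and (c) is an argument of the type introduced by Kiefer and Wolfowitz (1960). For an allocation $\pi'$ with mean treatment vector $\mu'$,
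$$\bar\ell(\pi')=\sum_z\pi'_z\ell_z-\|\mu'-\mu\|_\Sigma^2,\tag{17}$$
where the $\ell_z$ are computed under $\pi$. Constant leverage therefore makes $\pi$ a maximizer. Conversely, $\pi$ is interior and the last term of (17) is quadratic in $\pi'-\pi$. So stationarity at $\pi$ forces constant leverage.

**Part II (Quantitative bound)**

The first inequality in (5) is (9). The second is a vector form of a scalar fourth-moment inequality (see Sharma et al., 2015), and we prove it directly.

Let $\pi^*$ be an optimal allocation, with mean treatment vector $\mu^*$ and value $R=\bar\ell(\pi^*)$. Apply (17) at $\pi^*$ and move a small mass to sequence $z$. This shows that $\|D_z-\mu^*\|_\Sigma^2\le R$ for all $z$. With $w=\mu-\mu^*$, this reads
$$\ell_z+2d_z^\top\Sigma^{-1}w+\|w\|_\Sigma^2\le R.\tag{18}$$
Taking expectations gives $\|w\|_\Sigma^2\le R-\bar\ell$.

Let $x=\{\mathrm{Var}(\ell_Z)/\bar\ell\}^{1/2}$. Since $Ed_Z=0$, the Cauchy–Schwarz inequality gives
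$$|E(\ell_Z\,d_Z^\top\Sigma^{-1}w)|\le\{\mathrm{Var}(\ell_Z)\,\bar\ell\}^{1/2}\|w\|_\Sigma=\bar\ell\,x\|w\|_\Sigma.$$
Multiply (18) by $\ell_z/\bar\ell$ and take expectations to obtain $(x-\|w\|_\Sigma)^2\le R-\bar\ell$. Hence $x^2\le4(R-\bar\ell)$, and
$$E\ell_Z^2/\bar\ell^{\,2}=1+x^2/\bar\ell\le4/\eta-3.$$

**Part III (Sharpness)**

Choose an allocation with $4\pi_1(1-\pi_1)=\eta_0$. Use (10) with $\Sigma=\Sigma_u$ and $u=e_1-e_J$. By (11), $2v^2\bar\ell(\pi')\to\pi_1'(1-\pi_1')$ uniformly in $\pi'$ as $v\to0$. So $\eta\to\eta_0$. By (12) with $h=0$, the lower limit of $V(g)/V^\circ$ is at least $4/\eta_0-3$. Inequality (5) gives the matching upper limit. ∎

### B.4 Proof for Corollary 1

By (9), it suffices to bound the squared coefficient of variation of $\ell_Z$.

In the exchangeable case, $\Sigma^{-1}$ is proportional to $H+\theta\mathbf 1\mathbf 1^\top/J$, where $\theta=(1-\rho)/\{1+(J-1)\rho\}$. Let $U$ be $Z$ standardized to mean zero and variance one. By (14), $\ell_Z$ is proportional to $1+\theta U^2$. For the discrete uniform law,
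$$\mathrm{Var}(U^2)=\frac{4(J^2-4)}{5(J^2-1)}.$$
Multiplying by $\theta^2/(1+\theta)^2$ gives (6), whose right side is at most $6/5$.

In the AR(1) case, $\|x\|_\Sigma^2$ is proportional to
$$(1-\rho)^2\|x\|^2+\rho\sum_{j=2}^J(x_j-x_{j-1})^2+\rho(1-\rho)(x_1^2+x_J^2).$$
Put $p=1/J$. At $x=d_Z$, this equals $(1-\rho)^2\|d_Z\|^2+\rho B$, where $B=1-p-\rho(1\{Z=1\}-p)^2\ge0$.

The squared coefficient of variation of $\|d_Z\|^2$ is at most $1/5$, by the case $\theta=1$ above. That of $B$ is at most
$$\frac{p(1-2p)^2}{(1-p)^3}=y(1-y)^2\le\frac4{27},\qquad y=\frac p{1-p}\in(0,1].$$
By the triangle inequality for standard deviations, the bound $1/5$ holds for any nonnegative combination of the two. ∎

### B.5 Proof for Theorem 4

In both constructions $Y(z)=m_z(X)+\varepsilon$, with Gaussian errors independent of $(X,Z)$. We have $\Delta=0$, and $m_z(X)$ vanishes in untreated periods. So Assumptions 1–2 hold.

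**Part I (Every periodwise rule)**

Take $X\sim N(0,1)$ and $m_z(X)=Xq_z$, where $q_{zj}=\max(j-z+1,0)$. Let $\Sigma$ be the exchangeable correlation matrix with eigenvalue $t\in(0,1)$ on $\mathbf 1$. Its other eigenvalues exceed one. With $n_z=J-z+1$,
$$\mathbf 1^\top D_z=n_z,\qquad\mathbf 1^\top q_z=n_z(n_z+1)/2.$$

For $J\ge3$, the functions $1$, $n_z$ and $n_z(n_z+1)$ are linearly independent. So there are scalars $\alpha_z$ with
$$E\alpha_Z=0,\qquad E(\alpha_Zn_Z)=1,\qquad E\{\alpha_Zn_Z(n_Z+1)\}=0.$$
The choice $a_z=\alpha_z\mathbf 1$ gives $V^\circ\le tJE\alpha_Z^2$, which tends to zero with $t$.

The prediction $f$ does not depend on $t$. Let $h=E\{Xf(X)\}$ and $y_z=q_z-h$. As in Lemma 1,
$$V(a,f)\ge Ea_Z^\top\Sigma a_Z+E(a_Z^\top y_Z)^2.$$
The numbers $\mathbf 1^\top y_z$ are distinct, so at most one vanishes. If one vanishes at $z_0$, set $c=d_{z_0}$ and $\lambda_{z_0}=0$. Otherwise set $c=0$. For every remaining $z$, set $\lambda_z=\mathbf 1^\top(d_z-c)/\mathbf 1^\top y_z$.

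Each $r_z$ is then orthogonal to $\mathbf 1$. Lemma 2 gives $1/V(f)\le E\|r_Z\|^2+E\lambda_Z^2$, a finite bound free of $t$. This proves (i).

**Part II (Harm from exact adjustment)**

Take $X\sim N(0,\mathbf I)$ in $\mathbb R^J$, $m_z(X)=1\{z=1\}X$, and $\Sigma=\sigma^2\mathbf I$. Then $g(X)=\pi_1X$. For every $a\in\mathcal A$,
$$V(a,g)\ge\min(\pi_1,1-\pi_1)^2\,E\|a_Z\|^2\ge\frac{\min(\pi_1,1-\pi_1)^2}{E\|d_Z\|^2}.$$

Let $Q$ be the orthogonal projection onto the complement of $d_1$. The $d_z$ span a space of dimension $J-1\ge2$, so $Ed_Z^\top Qd_Z>0$. The weights $a_z=Qd_z/Ed_Z^\top Qd_Z$ lie in $\mathcal A$ and have $a_1=0$. Hence $V(0)\le\sigma^2/Ed_Z^\top Qd_Z$. Letting $\sigma\to0$ proves (ii). ∎
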